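# CAUSAL DISCOVERY FROM UNLINKED COLUMNS: UNIVARIATE MARGINALS IDENTIFY PARAMETRIC MECHANISMS UNDER GENERIC TRUNCATED ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer causal discovery splits the columns of a dataset into subproblems, and aims to make these small. Existing frameworks keep each variable together with its possible causes. We show that for a broad class of nonlinear additive noise models, one column per subproblem is enough, even if rows cannot be matched across columns. We assume that no variable is hidden, that the mechanisms lie in countably many finite-dimensional analytic families (such as all polynomials and all tanh networks), and that each noise has an unknown positive Lipschitz density on a bounded interval. After an arbitrarily small independent random perturbation of these densities, the $d$ univariate marginals almost surely determine the graph, the mechanisms and the noise laws, and hence the joint distribution. The model can be estimated consistently. Over a compact class, the mechanism parameters can be estimated at rate $n^{-1/2}$, provided that the parametrization is regular and no effect cancels. For bounded linear models with noise and edge effects bounded below, polynomially many samples reduce each column to $O(\log d)$ bits, from which all ancestral relations are assembled in quadratic time. Our nonlinear estimators carry no running-time guarantee.

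## 1 INTRODUCTION

Causal discovery (CD) seeks the directed graph that generated a set of observed variables. Its cost grows quickly with the number of variables handled together. Divide-and-conquer frameworks therefore cut the data $\mathcal D$ into sets of columns $V_1,\dots,V_K$, run a local routine $\mathcal A$ on each, and merge the answers:

$$G=\text{Aggregate}\big(\mathcal A(\mathcal D[V_1]),\dots,\mathcal A(\mathcal D[V_K])\big).\tag{1}$$

The basic question about (1) is how small the sets $V_k$ can be before the graph is lost.

**Existing Works.** Recursive methods split the variables along separating sets (Xie & Geng, 2008; Cai et al., 2013). DEFT (Anonymous, 2027), our starting point, attaches to each variable $X$ the set $\Phi(X)$ of variables dependent on it. These sets grow along edges, which yields an ordering of groups of variables. Each group is then solved together with its parent groups. A graph with a single source has only one group, so a subproblem may contain every column. Additive noise models make the whole graph identifiable (Shimizu et al., 2006; Hoyer et al., 2008; Peters et al., 2014), but through the joint law of causes and effects. All these approaches need rows in which several variables are recorded together. Section 5 discusses further work.

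**High-Level Solution.** Like $\Phi$, the shape of a noise distribution is passed from causes to effects, and it can be read from a single column. If $X_2=aX_1+\varepsilon_2$, then every complex zero of $z\mapsto\mathbb Ee^{zX_1}$, divided by $a$, is a zero of $z\mapsto\mathbb Ee^{zX_2}$. Unrelated noise shapes do not produce such coincidences. A nonlinear mechanism does not simply rescale zeros, so the general argument has two steps. We first use zeros to separate a variable's own noise from the signal that it receives. We then show that the distribution of this signal generically determines the signal as a function.

**Contributions.**

1. Under Assumptions 1–3 and for generic noise, the univariate marginals determine the entire model (Theorem 1). Competing models need not be generic, and faithfulness is not assumed. Neither genericity nor any of the three assumptions can simply be dropped (Proposition 1).
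2. In the same setting, unlinked samples give a consistent estimator (Theorem 2). With a compact class, a regular parametrization and no cancellation, the rate is $n^{-1/2}$, although the noise densities are unknown (Theorem 3).
3. For bounded linear models with noise and edge effects bounded below, we realize (1) for the ancestral relation with one-column subproblems, polynomially many samples and quadratic aggregation (Theorem 4).

## 2 PRELIMINARIES

**Graphical Models.** Let $G$ be a directed acyclic graph on $V=\{1,\dots,d\}$. An additive noise model on $G$ is
$$X_v=f_v(X_{\mathrm{Pa}(v)})+\varepsilon_v,\qquad v\in V,\tag{2}$$
with independent noises. Each $f_v$ depends on every one of its arguments, and is a constant if $v$ is a source.

**Statistical Relations.** Let $\mu_v$ be the law of $X_v$. *Unlinked data* consist of $n$ independent draws from each $\mu_v$, with no correspondence between rows. The columns may come from different individuals, or from one table whose columns were shuffled separately. For a bounded variable $Y$ we write $M_Y(z)=\mathbb Ee^{zY}$, an entire function of $z\in\mathbb C$. We use the same notation for signed measures.

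**Assumption 1 (Causal Sufficiency).** *Every variable in (2) is observed.*

**Assumption 2 (Parametric Mechanisms).** *All mechanisms lie in a fixed countable union $\mathcal F$ of analytic families. An analytic family is a set $\{g(\tau,\cdot):\tau\in\Omega\}$, where $\Omega\subset\mathbb R^q$ is open and $g$ is real-analytic on $\Omega\times\mathbb R^k$.*

One such $\mathcal F$ contains all polynomials and all tanh, sigmoid and softplus networks of every width and depth. The degree or architecture need not be known.

**Assumption 3 (Truncated Noise).** *Each $\varepsilon_v$ equals $s_v\xi_v$ with $s_v>0$, where the density $p_v$ of $\xi_v$ is Lipschitz and strictly positive on $[-1,1]$, and zero elsewhere.*

Examples are uniform noise and Gaussian, Laplace or Gumbel noise truncated to an interval. Both $s_v$ and $p_v$ are unknown. Centring the interval only fixes the additive constant in $f_v$. We call a model *admissible* if it satisfies Assumptions 1–3.

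**Definition 1 (Generic Noise).** Start from any admissible model, with densities $p_v^0$. Let $L_k$ be the Legendre polynomials. Take any $\rho_k>0$ with $\sum_kk^2\rho_k<\infty$ and $\sum_k\rho_k<\min_{v,x}p_v^0(x)$. Keep the mechanisms and scales, and put
$$p_v=p_v^0+\sum_{k\ge1}\theta_{vk}L_k,$$
where the $\theta_{vk}$ are independent and uniform on $[-\rho_k,\rho_k]$. The result is admissible. A statement holds *for generic noise* if it holds with probability one over $\theta$.

The $\rho_k$ may be arbitrarily small and may decay arbitrarily fast. Throughout, $\mathbb E$ averages over $\varepsilon$ with $\theta$ fixed.

## 3 STRUCTURE FROM ONE-DIMENSIONAL LAWS

### 3.1 An Overview

**A. Observed Data to Local Problems.** Each column is its own subproblem. Its transform is the product of a signal factor and a noise factor (Sections 3.2 and 3.3).

**B. Local Problems to Mechanisms.** Given some solved variables, a column admits an explanation in terms of them only if that explanation is the true one (Section 3.4).

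**C. Mechanisms to Global Solution.** Adding explained columns one at a time rebuilds the joint distribution (Section 3.5).

**D. Complexity.** Section 3.6 gives the finite-sample guarantees.

Table 1: **What must be observed jointly.** The assumptions in different rows are not nested.

| | Columns observed together | Main assumptions | Result |
|---|---|---|---|
| DEFT with PC | a group and its parent groups, up to $d$ | faithfulness | equivalence class |
| Peters et al. (2014) | $d$ | identifiable additive noise | graph and mechanisms |
| Theorem 1 | 1 | parametric mechanisms, generic truncated additive noise | graph, mechanisms and joint law |

### 3.2 The Zeros of a Noise

The zeros of a truncated noise line up along one vertical line.

**Lemma 1.** *Let $\varepsilon=s\xi$ satisfy Assumption 3 with density $p$, and put $c=\frac1{2s}\log\frac{p(-1)}{p(1)}$. Apart from finitely many, the zeros of $M_\varepsilon$ are simple and equal $c+\mathrm i\pi l/s+o(1)$, with one for each integer $l$ of large modulus. Moreover, $xe^{-sx}M_\varepsilon(x)$ has a positive limit as $x\to+\infty$.*

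The lemmas and Theorems 2–4 are proved in Appendix A.

### 3.3 Problem Decomposition

Solving (2) gives $X=\Psi(\varepsilon)$ for an analytic bijection $\Psi$ of $\mathbb R^d$, which does not depend on $\theta$.

**Definition 2 (Signals and Candidates).** The *signal* of $v$ is the function $F_v=f_v\circ\Psi_{\mathrm{Pa}(v)}$. A *candidate* for $v$ is a function $H=g\circ\Psi_T$, where $g\in\mathcal F$ and $T$ is a tuple of non-descendants of $v$, excluding $v$ itself.

The candidates form a countable union of analytic families. Neither they nor $F_v$ depend on coordinate $v$. Writing $M_H$ for $M_{H(\varepsilon)}$, column $v$ reveals only the product
$$M_{X_v}=M_{F_v}M_{\varepsilon_v}.\tag{3}$$

### 3.4 Local Solution Identification

The first step removes the unknown noise, up to finitely many zeros.

**Lemma 2.** *For generic noise, the following holds for every $v$, every candidate $H$ for $v$, and every $\tilde\varepsilon$ satisfying Assumption 3. If $M_HM_{\tilde\varepsilon}=M_{X_v}$, then $PM_H=QM_{F_v}$ for some nonzero real polynomials $P,Q$.*

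The second step passes from distributions to functions.

**Lemma 3.** *For generic noise, the following holds for every $v$, every candidate $H$ for $v$, and all nonzero real polynomials $P,Q$. If $PM_H=QM_{F_v}$, then $H=F_v$ on $\mathbb R^d$.*

In both lemmas the candidate may be chosen after seeing the noise densities. The proofs must therefore exclude uncountably many candidates at once.

### 3.5 Global Solution Aggregation

**Theorem 1 (Identifiability from Univariate Marginals).** *Take any admissible model. For generic noise, every admissible model with the same marginals $\mu_1,\dots,\mu_d$ has the same graph, the same mechanisms and the same noise laws. In particular, the marginals determine the joint distribution and all interventional distributions.*

*Proof.* Work on the event where Lemmas 2 and 3 hold. Mark the second model with tildes, and go through $V$ in a topological order of $\tilde G$. Suppose that the models have the same parents, mechanisms and noise laws on the set $S$ of vertices before $v$.

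Then $S$ is closed under taking ancestors in $G$, and $\tilde X_S$ has the law of $\Psi_S(\varepsilon)$. So $H=\tilde f_v\circ\Psi_{\widetilde{\mathrm{Pa}}(v)}$ is a candidate for $v$, and equality of the $v$-th marginals reads $M_HM_{\tilde\varepsilon_v}=M_{X_v}$. Lemmas 2 and 3 give $H=F_v$.

Since $\Psi$ is onto, $\tilde f_v$ and $f_v$ agree as functions of $x\in\mathbb R^d$. Each depends on all its arguments, so the parent sets agree. Dividing (3) by $M_{F_v}$ shows that the noise laws agree. This completes the induction. □

**Remark 1.** Every vertical partition reveals the univariate marginals. In this setting, therefore, no partition loses identifiability, whether or not its parts overlap.

### 3.6 Sample and Time Complexity Analysis

Measure the distance between two tuples of marginals by the largest sup-norm distance between corresponding distribution functions. A *cell* is a set of admissible models with a fixed graph, in which:

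- each mechanism ranges over a compact parameter set of one analytic family;
- for some $r$, each $s_v$ ranges over $[1/r,r]$, and each $p_v$ over the $r$-Lipschitz densities that are at least $1/r$.

**Theorem 2 (Consistency).** *There is an estimator, depending only on $\mathcal F$ and the unlinked data, with the following property. For every admissible model and generic noise, almost surely, the estimated graph is correct for all large $n$, the mechanisms converge locally uniformly, and the joint law converges in total variation.*

**Theorem 3 (Parametric Rate).** *Take an admissible model with $f_v=b_v+g_v(\tau_v,\cdot)$, where $g_v$ is an analytic family. Suppose that for every $v$:*

*(i) the constant 1 and the partial derivatives of $g_v$ in $\tau_v$, at the true value, are linearly independent functions;*

*(ii) $\Psi_v$ depends on the noise of each ancestor of $v$.*

*For generic noise, the following holds. Let $\mathcal K$ be a finite union of cells that contains the true model exactly once, with this parametrization. There is a constant $C$, depending on the model and $\mathcal K$, such that for $\alpha\in(0,1)$ and $n\ge C\log(2d/\alpha)$, with probability at least $1-\alpha$, any model in $\mathcal K$ closest to the empirical marginals has the true graph and satisfies*
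$$\|\hat\tau-\tau\|\le C\sqrt{\log(2d/\alpha)/n}.$$

The constant above may depend badly on $d$. For linear mechanisms we control this dependence. In that case $X_v=a_v+\sum_uA_{vu}\xi_u$, where $A_{vu}$ is the total effect of $\xi_u$ on $X_v$.

**Theorem 4 (Linear Models).** *Fix $\beta\in(0,1)$ and $(\rho_k)$. Take an admissible linear model in which $|X_v|\le1$, every perturbed density is at least $\beta$ on $[-1,1]$, and $|A_{vu}|\ge\beta$ whenever $u=v$ or $u\to v$. With probability at least $1-\alpha$ over $\theta$ and the data, Algorithm 1 recovers all ancestral relations from $n=O((d/\alpha)^7)$ unlinked samples per column. Each column is processed alone, in polynomial time, into $O(\log(d/\alpha))$ bits. Aggregation takes $O(d^2)$ operations. All constants depend only on $\beta$ and $(\rho_k)$.*

These conditions bound the in-degree by $1/\beta$. Depth and out-degree are unrestricted.

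## 4 ABLATION OF THE ASSUMPTIONS

**Proposition 1.** *Theorem 1 fails if (a) hidden variables are allowed, (b) all continuously differentiable mechanisms are allowed, (c) all noise laws are allowed, or (d) genericity is dropped.*

*Proof.* Let $X_1,X_2$ be sources and $X_3=X_1+\varepsilon_3$. Each of the following changes removes the edge $1\to3$ and keeps the marginals.

(a) Replace $X_1$ in the last equation by a hidden independent copy.

(b) Replace it by $T(X_2)$, where $T$ is the increasing map that carries $\mu_2$ to $\mu_1$. Both densities are positive and continuous on their supports, so $T$ has a continuously differentiable extension to $\mathbb R$.

(c) Make $X_3$ a source with noise law $\mu_3$.

(d) If $\mu_1=\mu_2$, replace $X_1$ by $X_2$. □

## 5 RELATED WORKS

**Constraint-based approach.** Divide-and-conquer has been extended to latent variables (Li et al., 2026), and the number of independence tests has been bounded from both sides (Mokhtarian et al., 2024; Franquesa Monés et al., 2026). Other methods merge datasets whose variable sets overlap (Tillman et al., 2008). These methods need no functional assumption, but each test uses at least two linked columns. The idea behind Algorithm 1, ordering variables by inherited sets, comes from DEFT.

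**Functional approach.** Huang et al. (2020) treat linear non-Gaussian models with overlapping variable sets. Nonlinear additive noise models are not closed under marginalization (Meier et al., 2025), so their usual identifiability argument does not transfer to small subproblems. Marginal statistics can suggest a causal order in special settings, through variances (Reisach et al., 2021) or through entropies for deterministic pairs (Daniušis et al., 2010). We know of no earlier result that recovers a nonlinear multivariate model from univariate marginals. Definition 1 is a probabilistic form of the principle of independent mechanisms (Janzing & Schölkopf, 2010).

**Unlinked regression** is the closest statistical problem. It covers monotone functions (Carpentier & Schlüter, 2016; Rigollet & Weed, 2019) and linear functions (Azadkia & Balabdaoui, 2024). There, the roles of predictor and response are given, and the noise law is known or separately estimable. We require neither, and allow non-monotone functions of several unlinked predictors. In exchange, we need Assumptions 2 and 3 and genericity.

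**Techniques.** Factoring a distribution through the zeros of its transform is classical (Linnik & Ostrovskii, 1977), and is used in blind deconvolution (Lane & Bates, 1987). Excluding a finite-dimensional set of competitors by many generic equations follows Sauer et al. (1991) and Sontag (2002). Lemma 5 adapts the observation that a diagonal subtensor bounds the codimension of a multilinear zero set (Kopparty et al., 2020).

## 6 CONCLUSION

For causally sufficient models with parametric analytic mechanisms and generic truncated additive noise, vertical partitioning can go down to single columns without losing the model. Linking rows is then unnecessary for identifiability and, under the conditions of Theorem 3, for the $n^{-1/2}$ rate. Efficient aggregation in the nonlinear case remains open.

## A PROOFS

We use two elementary facts. First, if $|Y|\le B$, the zeros of $M_Y$ are non-real and come in conjugate pairs. By Jensen's formula, at most $3Br$ of them have modulus at most $r$. Second, integrating an analytic function of $(\tau,e)$ over $e$ in a compact box, against a finite signed measure, gives an analytic function of $\tau$.

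### A.1 PROOF FOR LEMMA 1

Let $w$ be the density of $\varepsilon$ on $[-s,s]$. Integration by parts gives
$$zM_\varepsilon(z)=2\sqrt{w(s)w(-s)}\,\sinh\big(s(z-c)\big)-\int_{-s}^sw'(x)e^{zx}\,dx.$$
The integral is $o(e^{s|\operatorname{Re}z|})$ as $|z|\to\infty$. To see this, approximate $w'$ in $L^1$ by a smooth function and integrate by parts again. The limit on the real axis follows.

Outside discs of any fixed small radius about the points $c+\mathrm i\pi l/s$, the first term has modulus at least a constant times $e^{s|\operatorname{Re}z|}$. So far from the origin there is no zero outside these discs, and Rouché's theorem gives exactly one in each. □

### A.2 TWO TOOLS FOR GENERICITY

**Lemma 4.** *Let $Z$ be the common zero set of finitely many real-analytic functions of $(\omega,z,t)$ on an open subset of $\mathbb R^q\times\mathbb R^k\times\mathbb R^N$, where $N>q$. If $Z$ has countably many points over each $\omega$, then its projection to the $t$-space is Lebesgue-null.*

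*Proof.* A real-analytic set is a countable union of analytic submanifolds (Bierstone & Milman, 1988). Suppose that one of them has dimension above $q$. Near a point where its projection to $\omega$ has maximal rank, the constant rank theorem gives an uncountable fibre, a contradiction. So each has dimension at most $q<N$, and its image in $\mathbb R^N$ is null. □

Let $J\subset V$ be nonempty, and take points $e^0,\dots,e^N$ in $\prod_{u\in J}[-s_u,s_u]$. They span a *grid*: for $\kappa\in\{0,\dots,N\}^J$, the point $e^\kappa$ takes its coordinate $u$ from $e^{\kappa_u}$. Call a function on $\mathbb R^d$ *$l$-diagonal* if it is a sum of two continuous functions as follows.

- The first depends only on the coordinates in $J$. It equals 1 at $e^\kappa$ for $\kappa=(l,\dots,l)$, and 0 for every other $\kappa$.
- The second omits at least one coordinate in $J$.

**Lemma 5.** *Let $K_1,\dots,K_N$ be real-analytic on $\Omega\times\mathbb R^d$, where $\Omega\subset\mathbb R^q$ is open and $N>q$. Suppose that for some grid, $K_l(\omega_0,\cdot)$ is $l$-diagonal for $l=1,\dots,N$. Then $\omega_0$ has a neighbourhood $O$ such that, for generic noise, no $\omega\in O$ satisfies*
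$$\mathbb EK_l(\omega,\varepsilon)=0\quad\text{for all }l.\tag{4}$$

*Proof.* Let $w_u$ be the density of $\varepsilon_u$, and let $m=|J|$. For $u\in J$, replace $w_u$ by $w_u+\sum_{k=1}^Nt_k\eta_{uk}$, where the $\eta_{uk}$ are polynomials with integral zero on $[-s_u,s_u]$, chosen below. This is a linear shift $\theta\mapsto\theta+\Lambda t$ of finitely many coefficients. The left side of (4) becomes a polynomial in $t$ of degree at most $m$. Its part of degree $m$ is
$$T_l(\omega,t)=\int K_l(\omega,e)\prod_{u\in J}\Big(\sum_kt_k\eta_{uk}(e_u)\Big)\prod_{u\notin J}w_u(e_u)\,de.$$

At $\omega_0$, the second summand of $K_l$ integrates to zero. Hence $T_l(\omega_0,\cdot)$ does not depend on the densities. If $\eta_{uk}$ were the signed measure $\delta_{e^k_u}-\delta_{e^0_u}$, we would have $T_l(\omega_0,t)=t_l^m$. Choose $\eta_{uk}$ as a difference of two polynomial probability densities concentrated near these two points. By weak convergence, and then by continuity in $\omega$, we obtain an open neighbourhood $O$ with
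$$|T_l(\omega,t)-t_l^m|\le\tfrac12\|t\|_\infty^m\qquad(\omega\in O,\ t\in\mathbb C^N),$$
uniformly over the probability densities $w_u$, $u\notin J$.

Condition on all coefficients not involved in the shift, and let the remaining ones range over their whole Euclidean space. For fixed $\theta$ and $\omega\in O$, we have $\max_l|T_l|\ge\frac12\|t\|_\infty^m$. So the complex solutions $t$ of the shifted system (4) form a bounded algebraic set, which is finite.

Let $\mathcal B$ be the set of $\theta$ for which (4) has a solution in $O$. It is a countable union of closed sets. By Lemma 4, $\{t:\theta+\Lambda t\in\mathcal B\}$ is null for every $\theta$. Fubini's theorem and translation invariance show that $\mathcal B$ is null. The remaining coefficients have a joint density, so $\mathcal B$ has probability zero. □

**Choosing a grid.** Let $F$ be analytic and depend on exactly the coordinates in $J$. Let $H\ne F$ and $D\neq0$ be analytic functions of those coordinates. Then almost every choice of $e^0,\dots,e^N$ satisfies, for all $l$,
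$$F(e^l)\ne F(e^\kappa)\ \text{ for }\kappa\ne(l,\dots,l),\qquad F(e^l)\ne H(e^\kappa)\ \text{ for all }\kappa,\qquad D(e^l)\ne0.\tag{5}$$
Indeed, each condition asks that some analytic function of the points be nonzero, and none of these functions vanishes identically. If $\kappa_u\ne l$ for some $u$, then $F(e^l)$ depends on $e^l_u$, while $e^\kappa$ does not involve it. The other cases follow from $H\ne F$ and $D\ne0$.

### A.3 PROOF FOR LEMMA 2

Fix $v$, write $F=F_v$, and condition on all densities except $p_v$. This fixes $M_F$ and every $M_H$.

**Step 1: almost surely, each $M_H$ shares only finitely many zeros with $M_{\varepsilon_v}$.** It suffices to treat one family $H_\tau$, with $\tau\in\Omega\subset\mathbb R^q$. Put $N=q+1$. We exclude $N$ distinct common zeros $z_1,\dots,z_N$ in the upper half-plane.

For such points, the functions $1$, $\operatorname{Re}e^{z_ls_vx}$ and $\operatorname{Im}e^{z_ls_vx}$ are linearly independent on $[-1,1]$. A continuous function orthogonal to every $L_k$ with $k\ge1$ is constant. So we can select $2N$ coefficients $t=(\theta_{vk_1},\dots,\theta_{vk_{2N}})$ for which the real-affine map
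$$t\mapsto\big(M_{\varepsilon_v}(z_l)\big)_{l\le N}\in\mathbb C^N$$
is invertible.

Fix one of the countably many selections and condition on the other coefficients. Restrict $z=(z_l)$ to the open set where this map is invertible. Consider the analytic set of $(\tau,z,t)$ with $M_{H_\tau}(z_l)=M_{\varepsilon_v}(z_l)=0$ for all $l$. For each $\tau$ there are countably many $z$, and each determines $t$. Since $2N>q$, Lemma 4 shows that the possible $t$ form a null set.

**Step 2: almost surely, the zeros of $M_F$ have no density along the line of $\varepsilon_v$.** Let $\mathcal N(x,\eta,r)$ count the zeros of $M_F$ with $|z|<r$ and $|\operatorname{Re}z-x|<\eta$. Put
$$m(x)=\inf_{\eta>0}\liminf_{r\to\infty}\mathcal N(x,\eta,r)/r.$$
This is measurable in $x$ and the densities, because $\mathcal N$ is lower semicontinuous by Hurwitz's theorem. Thin strips about distinct points are disjoint. By the Jensen bound, all finite sums of values of $m$ at distinct points are bounded by one constant. So $m(x)>0$ for only countably many $x$.

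The abscissa $c$ of $\varepsilon_v$ in Lemma 1 is strictly decreasing in $\theta_{v1}$, since $L_1(\pm1)=\pm1$. It therefore has no atoms, and $m(c)=0$ almost surely.

**Step 3: comparison.** Suppose that $M_HM_{\tilde\varepsilon}=M_FM_{\varepsilon_v}$. Let $\tilde s,\tilde c$ be the scale and abscissa of $\tilde\varepsilon$. By Step 1, all but finitely many zeros of $M_{\varepsilon_v}$ are zeros of $M_{\tilde\varepsilon}$. Lemma 1 then gives $\tilde c=c$ and $\tilde s\ge s_v$.

If $\tilde s>s_v$, then $M_{\tilde\varepsilon}$ has $2(\tilde s-s_v)r/\pi-O(1)$ zeros of modulus at most $r$ that are not zeros of $M_{\varepsilon_v}$. They are zeros of $M_F$, and their real parts tend to $c$. This contradicts $m(c)=0$.

So $\tilde s=s_v$, and the two noise transforms have the same zeros with finitely many exceptions. Hadamard's factorization theorem gives
$$QM_{\tilde\varepsilon}=e^{az}PM_{\varepsilon_v}$$
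for nonzero polynomials $P,Q$. By conjugation symmetry, $P$, $Q$ and $a$ can be taken real. By Lemma 1, $M_{\tilde\varepsilon}(x)/M_{\varepsilon_v}(x)$ has a positive limit as $x\to+\infty$, so $a=0$. Hence $PM_H=QM_F$. □

### A.4 PROOF FOR LEMMA 3

Write $F=F_v$. Fix one family $H_\tau$ and a bound $k$ on the degrees of $P$ and $Q$. There are countably many such choices. Let $\omega\in\mathbb R^q$ collect $\tau$ and the coefficients of $P,Q$, and put $N=q+1$.

Let $\partial$ denote differentiation in $x$. Since $P(z)e^{zx}=P(\partial)e^{zx}$, comparing Taylor coefficients in $PM_H=QM_F$ gives
$$\mathbb E\big[(Q(\partial)\chi)(F(\varepsilon))-(P(\partial)\chi)(H(\varepsilon))\big]=0\quad\text{for every polynomial }\chi.\tag{6}$$

If $F$ and $H$ are distinct constants, then $Pe^{zH}=Qe^{zF}$ is impossible. So consider any $\omega_0$ with $P,Q\ne0$ at which $F$ and $H$ are distinct and not both constant. Of these two functions, take one that depends on the most coordinates, and let $J$ be its set of coordinates. We describe the case where this is $F$. In the other case, exchange $(F,Q)$ with $(H,P)$ and negate (6).

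Either $H$ omits a coordinate in $J$, or it depends on exactly $J$. Choose a grid satisfying the first condition of (5), and in the latter case also the second. By Hermite interpolation, there are polynomials $\chi_1,\dots,\chi_N$ such that:

- $(Q(\partial)\chi_l)(F(e^l))=1$;
- $\chi_l$ vanishes to order $k+1$ at all other values of $F$ on the grid;
- if $H$ depends on exactly $J$, then $\chi_l$ also vanishes to that order at all values of $H$ on the grid.

Let $K_l(\omega,e)$ be the integrand of (6) with $\chi=\chi_l$. It is analytic, and it is $l$-diagonal at $\omega_0$. By Lemma 5, almost surely (6) fails throughout a neighbourhood of $\omega_0$. Countably many of these neighbourhoods cover all such $\omega_0$. □

### A.5 PROOF FOR THEOREM 2

The parameters at which a family depends on all its arguments form an open set. So countably many cells cover the admissible models. Fix an enumeration of them.

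Each cell is compact by the Arzelà–Ascoli theorem. Along a convergent sequence in a cell, the mechanisms converge locally uniformly and the joint densities converge almost everywhere. By Scheffé's lemma, the joint laws converge in total variation. In particular, the marginals vary continuously.

The estimator takes the first cell containing a model at distance less than $n^{-1/3}$ from the empirical marginals, and returns such a model. If there is none, it returns anything. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990),
$$\Pr(\text{distance between empirical and true marginals}>x)\le2de^{-2nx^2}.\tag{7}$$
So almost surely the true model qualifies for all large $n$.

Consider the first cell that contains the true model. By Theorem 1 and compactness, each earlier cell is at positive distance from the true marginals. Hence this first cell is eventually selected, and the graph is correct. Every limit point of the estimates has the true marginals, so it is the true model by Theorem 1. □

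### A.6 PROOF FOR THEOREM 3

Absorb $b_v$ into the noise, whose law $\nu_v$ then has an interval $I_v$ as its support. For a compact interval $I$, put $h_I(z)=\max_{y\in I}\operatorname{Re}(zy)$.

**Division.** Let $\lambda$ be a probability law whose support has convex hull $I$. Its transform is, after rotation, of Cartwright class. Consequently $\log|M_\lambda(z)|=h_I(z)+o(|z|)$ outside a union of discs, where the discs centred in $|z|\le r$ have total radius $o(r)$ (Levin, 1996, Lectures 15–17).

For small $\eta>0$, every large $z$ is therefore the centre of a circle of radius at most $\eta|z|$ that misses these discs. The maximum principle gives, for entire $U$ and any compact interval $I'$,
$$|M_\lambda U|\le Ae^{h_I+h_{I'}+\eta|z|}\ \text{ on }\mathbb C\quad\Longrightarrow\quad|U|\le C_\eta Ae^{h_{I'}+C\eta|z|}\ \text{ on }\mathbb C.\tag{8}$$
The constants do not depend on $U$ or $A$, and $C$ does not depend on $\eta$.

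**Step 1: finitely many zeros determine $\tau_v$ to first order.** Fix a non-source $v$. Let $F_\sigma=g_v(\sigma,\Psi_{\mathrm{Pa}(v)})$, let $\lambda_\sigma$ be its law, and write $F,\lambda$ for $\sigma=\tau_v$. Let $\mathcal E$ be the span of 1 and the partial derivatives of $F_\sigma$ in $\sigma$ at $\tau_v$. By (ii), these functions involve only coordinates on which $F$ depends.

For generic noise, no nonzero $D\in\mathcal E$ has $\mathbb E[D\chi(F)]=0$ for all polynomials $\chi$. To prove this near a given $D\ne0$, choose a grid as in (5) with $N>\dim\mathcal E$. Let $\chi_l$ equal $1/D(e^l)$ at $F(e^l)$ and vanish at the other values of $F$ on the grid. Then $D\chi_l(F)$ is $l$-diagonal, and Lemma 5 applies with $\omega=D$. Countably many neighbourhoods cover $\mathcal E\setminus\{0\}$.

The derivative of $M_{\lambda_\sigma}(z)$ at $\tau_v$ in a nonzero direction is $z\,\mathbb E[De^{zF}]$, where $D\in\mathcal E$ is non-constant by (i). Suppose that it vanishes at every zero of $M_\lambda$, with multiplicity. Then $U=\mathbb E[De^{zF}]/M_\lambda$ is entire. It has exponential type zero, by (8) with $I'=\{0\}$, and it is bounded on the real axis. By the Phragmén–Lindelöf and Liouville theorems, $U$ is a real constant. Then $\mathbb E[(D-U)\chi(F)]=0$ for all $\chi$, a contradiction.

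By finite dimensionality, finitely many zeros already exclude all directions. Let $\Gamma(\sigma)$ list the derivatives of $M_{\lambda_\sigma}$ at these zeros, of all orders below the multiplicity. Then $\Gamma(\tau_v)=0$, and $\Gamma$ has an injective differential there.

Almost surely, $M_{\nu_v}$ vanishes at no zero of $M_\lambda$. Indeed, these countably many points do not depend on $p_v$, and at each of them $M_{\nu_v}$ is a non-constant affine function of some $\theta_{vk}$.

**Step 2: stability.** Take any sequence of models in $\mathcal K$, marked with tildes, whose marginals are at distance $\Delta\to0$ from the true ones. By compactness and Theorem 1, they eventually lie in the true cell and converge to the true parameters. We show that $\tilde\tau-\tau=O(\Delta)$.

Consider signed measures $\pi$, indexed by the sequence, whose supports eventually lie in every neighbourhood of an interval $I$. Call $\pi$ *small on $I$* if either of the following holds.

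(a) For every complex neighbourhood $O$ of $I$, eventually $|\int\phi\,d\pi|\le C_O\Delta\sup_O|\phi|$ for all $\phi$ holomorphic on $O$.

(b) For every $\eta>0$, eventually $|M_\pi|\le C_\eta\Delta e^{h_I+\eta|z|}$ on $\mathbb C$.

These conditions are equivalent. Taking $\phi(x)=e^{zx}$ gives (b) from (a). Conversely, for $\zeta$ at distance $2\eta$ from $I$, choose $y\in\mathbb C$ with $|y|=1$ and $\operatorname{Re}(y\zeta)-h_I(y)=2\eta$. Then
$$\int\frac{d\pi(x)}{\zeta-x}=y\int_0^\infty M_\pi(ry)e^{-ry\zeta}\,dr$$
has modulus at most $C_\eta\Delta/\eta$, and Cauchy's formula gives (a).

We prove along a topological order that $\tilde\tau_v-\tau_v=O(\Delta)$ and that $\tilde\nu_v-\nu_v$ is small on $I_v$. Integration by parts shows that $\tilde\mu_v-\mu_v$ is small on the support of $\mu_v$. This settles the sources.

For a non-source $v$, let $I$ be the support of $\lambda$, and let $\tilde\lambda$ be the law of the competing signal. Replace the earlier parameters by their true values, and then the earlier noise laws one at a time. The mechanisms are analytic, so by induction each replacement changes $\int\phi\,d\tilde\lambda$ by $O(\Delta\sup_O|\phi|)$. Thus $\tilde\lambda-\lambda_{\tilde\tau_v}$ is small on $I$.

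On a small disc about each zero from Step 1, $M_{\tilde\nu_v}$ is eventually bounded away from zero. On that disc,
$$M_{\lambda_{\tilde\tau_v}}=M_{\tilde\mu_v}/M_{\tilde\nu_v}+O(\Delta)=M_\lambda M_{\nu_v}/M_{\tilde\nu_v}+O(\Delta).$$
Cauchy's estimates give $\Gamma(\tilde\tau_v)=O(\Delta)$, so $\tilde\tau_v-\tau_v=O(\Delta)$. It follows that $\tilde\lambda-\lambda$ is small on $I$. Finally,
$$M_\lambda(M_{\tilde\nu_v}-M_{\nu_v})=(M_{\tilde\mu_v}-M_{\mu_v})-(M_{\tilde\lambda}-M_\lambda)M_{\tilde\nu_v}.$$
Since $\mu_v$ has support $I+I_v$, (8) shows that $\tilde\nu_v-\nu_v$ is small on $I_v$. This completes the induction.

**Step 3: conclusion.** The sequence was arbitrary. So there are $C,\Delta_0>0$ such that every model in $\mathcal K$ at distance $\Delta\le\Delta_0$ lies in the true cell and has $\|\tilde\tau-\tau\|\le C\Delta$. For a model closest to the empirical marginals, $\Delta$ is at most twice the empirical error. Now apply (7). □

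### A.7 PROOF FOR THEOREM 4

Write $m_u=M_{\xi_u}$, so that $M_{X_v}(z)=e^{a_vz}\prod_um_u(A_{vu}z)$. The bound $|X_v|\le1$ gives $|a_v|+\sum_u|A_{vu}|\le1$. The *direction* of a complex number is its argument modulo $\pi$. The zeros of column $v$ are the points $z/A_{vu}$ with $m_u(z)=0$ and $A_{vu}\ne0$, so directions are inherited unchanged.

Put
$$R_1=7/\beta^2,\quad R_2=2R_1/\beta,\quad R_3=4R_1R_2,\quad R=2R_3+2,$$
$$\delta=c_1\alpha/d^2,\qquad\gamma=c_2(\alpha\delta/d)^{8/7},$$
with small constants $c_1,c_2$. Two directions *match* if they are within $2\delta$. A direction matches a set if it matches one of its elements.

> **Algorithm 1: Ancestors from unlinked columns**
>
> *Local step, for each $v$.* Evaluate the empirical transform of column $v$ on a $\gamma e^{-R}$-net of the disc $|z|\le R-1$. Mark the points where its modulus is at most $2\gamma$. For $j=1,2,3$, let $\Phi_j(v)$ be the set of directions of the marked points with $|z|\le R_j+1$, rounded to multiples of $\delta/2$.
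>
> *Aggregation.* Start with $S=\emptyset$, and repeat until $S=V$:
> 1. For $v\notin S$, let $\mathrm{Rem}(v)$ consist of the elements of $\Phi_1(v)$ that match no $\Phi_2(u)$ with $u\in S$.
> 2. Call $v$ *ready* if, for every $w$ such that some element of $\mathrm{Rem}(v)$ matches $\Phi_2(w)$, all elements of $\mathrm{Rem}(v)$ match $\Phi_3(w)$.
> 3. Take a ready $v$. Draw $v\to w$ for each $w\ne v$ such that some element of $\mathrm{Rem}(v)$ matches $\Phi_1(w)$. Add $v$ to $S$.
>
> Return the transitive closure.

**Step 1: location of zeros.** If $|\operatorname{Im}z|\le1$, then $\operatorname{Re}m_u(z)\ge e^{-|z|}\cos1$. So all zeros have modulus above 1.

If $m_u$ has no zero in $|z|\le r$, then Carathéodory's coefficient bound for $\log m_u$, whose real part is at most $r$, gives $\operatorname{Var}(\xi_u)/2\le2/r$. Since $\operatorname{Var}(\xi_u)\ge2\beta/3$, there is a zero $z_u^*$ of modulus at most $7/\beta$.

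**Step 2: anti-concentration.** We claim that
$$\Pr\nolimits_\theta(|m_u(z)|\le x)\le Cx^2\qquad(|z|\le R+1,\ x>0).\tag{9}$$
For $|\operatorname{Im}z|\le1$ this follows from Step 1. Otherwise, as in Appendix A.3, two of the numbers $\int_{-1}^1L_k(y)e^{zy}dy$ with $k\ge1$ are linearly independent over $\mathbb R$. By compactness, finitely many pairs serve all such $z$, with determinants bounded below. So $m_u(z)$ has a bounded density in the plane, which gives (9).

**Step 3: different noises have different directions.** Fix $u\ne u'$ and condition on $p_{u'}$. Consider the points of the disc $|z|\le R$ whose direction is within $4\delta$ of that of a zero of $m_{u'}$ in this disc. They are covered by $C/\delta$ discs of radius $\delta$. A zero of $m_u$ in one of them forces $|m_u|\le C\delta$ at its centre. By (9), the total probability is at most $C\delta$. So with probability at least $1-\alpha/3$, zeros of different noises in $|z|\le R$ have directions more than $4\delta$ apart.

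**Step 4: marked points locate zeros.** Fix $|z|\le R$. Each factor of $M_{X_v}(z)$ with $|A_{vu}z|\le1/2$ has modulus at least $e^{-3|A_{vu}z|}$. There are at most $2R$ other noise factors. They are independent, and by (9) each has a bounded moment of order $-15/8$. Hence $\mathbb E_\theta|M_{X_v}(z)|^{-15/8}\le C$. By Markov's inequality, with probability at least $1-\alpha/3$,
$$\operatorname{area}\{|z|\le R:|M_{X_v}(z)|\le4\gamma\}\le C(d/\alpha)\gamma^{15/8}=Cc_2^{7/8}\delta\gamma\quad\text{for all }v.\tag{10}$$

By Hoeffding's inequality, $n\ge C\gamma^{-2}\log(d/(\alpha\gamma))$ samples make all empirical transforms $\gamma$-accurate on the net, with probability at least $1-\alpha/3$. This sample size is $O((d/\alpha)^7)$. Work on the intersection of the three events.

The function $M_{X_v}$ is $e^R$-Lipschitz on the disc. So each zero of modulus at most $R_3$ is within $\gamma$ of a marked point.

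Conversely, a marked point $z_0$ has $|M_{X_v}(z_0)|\le3\gamma$. Suppose that there is no zero within $\delta/10$ of it. By the minimum modulus principle, each circle about $z_0$ with radius in $[\gamma,\delta/10]$ contains a point where $|M_{X_v}|\le3\gamma$. It therefore contains an arc of length $\gamma e^{-R}$ where $|M_{X_v}|\le4\gamma$. The area in (10) is then at least $(\delta/10-\gamma)\gamma e^{-R}$, which is impossible for small $c_2$.

Consequently, every zero of column $v$ of modulus at most $R_j$ has its direction within $\delta$ of an element of $\Phi_j(v)$. Every element of $\Phi_j(v)$ is within $\delta$ of the direction of a zero of modulus at most $2R_j$. In particular, each set has $O(1)$ elements, of $O(\log(d/\alpha))$ bits each.

**Step 5: aggregation.** By Step 3, each element of $\Phi_j(v)$ comes from a unique noise, which we call its *owner*. The owner is $v$ or an ancestor of $v$, and matching elements have the same owner. Steps 1 and 4 give three facts.

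1. If $u=v$ or $u\to v$, then $\Phi_1(v)$ has an element within $\delta$ of the direction of $z_u^*$.
2. An element of $\Phi_1(v)$ owned by $u$ comes from a zero of $m_u$ of modulus at most $2R_1$. So it matches $\Phi_2(u)$, and it matches $\Phi_3(w)$ whenever $|A_{wu}|\ge1/(2R_2)$.
3. If $\Phi_2(w)$ has an element owned by $u$, then $|A_{wu}|\ge1/(2R_2)$.

Suppose that $S$ is closed under taking ancestors. By fact 2, $\mathrm{Rem}(v)$ consists exactly of the elements of $\Phi_1(v)$ whose owner is outside $S$.

If $\mathrm{Pa}(v)\subset S$, these are all owned by $v$, and $v$ is ready by facts 2 and 3. If $v$ has a parent $u\notin S$, then by fact 1, $\mathrm{Rem}(v)$ contains an element owned by $u$ and one owned by $v$. The first matches $\Phi_2(u)$, while the second cannot match $\Phi_3(u)$. So $v$ is not ready. Thus a ready vertex always exists, and $S$ stays closed under taking ancestors.

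Every arrow drawn is an ancestral relation, and every edge of $G$ is drawn by fact 1. The transitive closure is therefore correct.

Updating all sets $\mathrm{Rem}(v)$ costs $O(d)$ per round. Each set changes $O(1)$ times, and each new readiness check costs $O(d)$. Each vertex receives $O(1)$ arrows, so the closure also takes $O(d^2)$ operations. □

## B LIMITATIONS

All information about the graph comes from exact additivity and from unrelated noise shapes. The results do not cover identically shaped noises, hidden variables, unbounded noise, or non-analytic mechanisms such as ReLU networks. We prove nothing about misspecified models. The estimators of Theorems 2 and 3 use exhaustive search. The constants in Theorems 3 and 4 may be very large, and the exponent 7 is not claimed to be optimal. We report no experiments.
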